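# Sine and Airy Correlations for the Real Ginibre Ensemble with Many Real Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pfaffian formulae of Sommers and Wieczorek give the eigenvalue correlations of an $N\times N$ real Ginibre matrix summed over the number $k$ of real eigenvalues. We determine the limiting correlations of the real eigenvalues for prescribed $k$, for even and odd $N$, in the whole range $k/\sqrt N\to\infty$, $k\le N$. In the bulk all correlation functions tend to those of the Gaussian orthogonal ensemble. The real spectrum ends at $\pm\sqrt{N+k}$, where the correlations tend to the GOE Airy correlations, and the largest real eigenvalue has Tracy–Widom fluctuations. For $k=o(N)$ their scale is $(2\sqrt N/\pi^2k)^{1/3}$. If moreover $k/\sqrt{N\log N}\to\infty$, the same law holds for the largest real part of all eigenvalues.

## 1. Introduction

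Sommers and Wieczorek [1] expressed all eigenvalue correlations of the real Ginibre ensemble [2] as Pfaffians, with one kernel for even and odd dimension $N$. Their work rests on the joint density of Lehmann and Sommers [3] and Edelman [4], and follows the results of Sinclair [5], Forrester and Nagao [6] and Sommers [7]. Borodin and Sinclair [8] treated general weights for even $N$ and found the scaling limits. Odd $N$ was also treated in [9, 10].

These formulae sum over sectors labelled by the number $k$ of real eigenvalues. Their limits see only the typical sectors, where $k\approx\sqrt{2N/\pi}$ [11]. There the real eigenvalues do not behave like those of the Gaussian orthogonal ensemble (GOE). Their connected correlations have Gaussian decay, and the largest one has a law of its own [12, 13]. The largest real part of all eigenvalues has Gumbel fluctuations [14].

Kanzieper and Akemann [15] computed the probability of each sector and posed the problem of finding the correlation functions inside a sector. Asymptotics of the probability were found for small $k$ in [16] and for $k$ of order $\sqrt N$ in [17]. For $k$ of order $N$, García del Molino, Pakdaman, Touboul and Wainrib [18] proved a large deviation principle for the empirical measure. The change of the real density with $k$ was studied by log-gas arguments and simulation in [19]. These works do not give the limiting correlation functions in a sector, or the law of its extreme eigenvalues.

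Here we find both for the real eigenvalues whenever $k/\sqrt N\to\infty$. However slowly this ratio diverges, the limits are those of the GOE, in the bulk and at the edge. This holds even though the real eigenvalues may be a vanishing fraction of the spectrum. The edge lies at $\sqrt{N+k}$, up to an error smaller than the Tracy–Widom fluctuations.

We insert a fugacity into the generating functional of [1], as is done for two-charge ensembles in [20]. A Fourier transform then expresses the kernel through ordinary orthogonal polynomials, whose weight is a sum of two Gaussians. The kernel takes the form that Tracy and Widom [21] used for the GOE. We control the polynomials over the whole range of $k$ with the ladder relations [22, 23] and the first loop equation [24]. To return to fixed $k$ we use that the number of conjugate pairs is a sum of independent Bernoulli variables. For even $N$ this fact is contained in [16] and was exploited in [25].

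## 2. Joint density of eigenvalues

### 2.1 Sectors

Let the $N\times N$ matrix have independent standard normal entries. Suppose that its eigenvalues $\lambda_1,\dots,\lambda_N$ consist of $k$ real numbers and $m=(N-k)/2$ pairs $z_j,\bar z_j$ with $\operatorname{Im}z_j>0$. In this sector the joint density is proportional to [3, 4]

$$
\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i e^{-\lambda_i^2/2}\ \prod_{j=1}^m\operatorname{erfc}(\sqrt2\operatorname{Im}z_j).
$$

We write $R_l^{(k)}(x_1,\dots,x_l)$ for the $l$-point density of the real eigenvalues, conditional on the sector. For $k=N$ these are the correlation functions of the GOE.

### 2.2 Limiting correlations

To a kernel $S$ we associate

$$
D(x,y)=-\partial_yS(x,y),\qquad I(x,y)=\tfrac12\operatorname{sgn}(x-y)-\int_y^xS(x',y)\,dx',
$$

$$
\operatorname{Pf}_l[S](x_1,\dots,x_l)=\operatorname{Pf}\begin{pmatrix}D(x_i,x_j)&S(x_i,x_j)\\-S(x_j,x_i)&I(x_i,x_j)\end{pmatrix}_{i,j\le l}.\tag{1}
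$$

The bulk and edge correlations of the GOE are given by (1) with [26, chapter 7]

$$
S_{\sin}(\xi,\eta)=\frac{\sin\pi(\xi-\eta)}{\pi(\xi-\eta)},
$$

$$
S_{\rm Ai}(\xi,\eta)=\int_0^\infty\operatorname{Ai}(\xi+r)\operatorname{Ai}(\eta+r)\,dr+\tfrac12\operatorname{Ai}(\xi)\Big(1-\int_\eta^\infty\operatorname{Ai}\Big).
$$

The largest point of the second process has the Tracy–Widom distribution $F_1$ [21].

The scales depend on $\alpha=\lim k/N$. For $\alpha=0$ put

$$
d_N=\frac{k}{2\sqrt N},\qquad \sigma_N=\Big(\frac{2\sqrt N}{\pi^2k}\Big)^{1/3}.\tag{2}
$$

For $0<\alpha\le1$ let $\nu_1,\nu_2$ be the positive measures on $\mathbb R$, of masses $\alpha$ and $1-\alpha$, which minimize

$$
\int v^2d\nu_1+\frac12\int v^2d\nu_2-\iint\log|v-v'|\,d(\nu_1+\nu_2)(v)\,d(\nu_1+\nu_2)(v').\tag{3}
$$

Section 4.4 shows that the minimizer exists and is unique, that it has bounded densities, and that $\nu_2$ vanishes near $0$. For $u^2<1+\alpha$ put

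$$
d_N=\frac{\sqrt N}{2\pi}\operatorname{Leb}\Big\{v:\pi\frac{d\nu_1}{dv}>|u|\Big\},\qquad
\sigma_N=\Big(\frac{1+\int v^{-2}d\nu_2}{2\sqrt{N+k}}\Big)^{1/3}.\tag{4}
$$

For $\alpha=1$ these are the GOE values $d_N=\sqrt{N(2-u^2)}/\pi$ and $\sigma_N\sim2^{-1/2}N^{-1/6}$.

**Theorem.** *Let $k=k_N\le N$ have the parity of $N$, with $k/\sqrt N\to\infty$ and $k/N\to\alpha\in[0,1]$. Condition the matrix to have exactly $k$ real eigenvalues.*

*(a) Let $x_N/\sqrt N\to u$ with $u^2<1+\alpha$. For every $l$, locally uniformly in $\xi_1,\dots,\xi_l$,*

$$
d_N^{-l}R_l^{(k)}\Big(x_N+\frac{\xi_1}{d_N},\dots,x_N+\frac{\xi_l}{d_N}\Big)\to\operatorname{Pf}_l[S_{\sin}](\xi_1,\dots,\xi_l).
$$

*(b) In the same sense,*

$$
\sigma_N^{l}R_l^{(k)}\big(\sqrt{N+k}+\sigma_N\xi_1,\dots,\sqrt{N+k}+\sigma_N\xi_l\big)\to\operatorname{Pf}_l[S_{\rm Ai}](\xi_1,\dots,\xi_l).
$$

*The largest real eigenvalue $x_{\max}$ satisfies $\mathbb P\big(x_{\max}\le\sqrt{N+k}+\sigma_N\xi\big)\to F_1(\xi)$.*

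*(c) If in addition $k/\sqrt{N\log N}\to\infty$, then with probability tending to one $x_{\max}$ exceeds the modulus of every non-real eigenvalue. Hence $\max_i\operatorname{Re}\lambda_i$ obeys the limit law in (b).*

The rest of the paper is the proof. The limits are the same along all subsequences, so we may pass to subsequences freely. The case $k=N$ is the classical GOE statement, and from section 4 on we assume $k\le N-2$. The letters $C,c$ denote positive constants independent of $N$.

## 3. Generating functional

### 3.1 Pfaffian form

For $s>0$ let $\mathbb P_s$ be the Ginibre law reweighted by $s^{-m}$ and normalized. The law inside each sector does not depend on $s$.

Let $V_j$ be the space of functions $e^{-z^2/2}P(z)$, with $P$ a real polynomial of degree less than $j$. On $V_N$ define $A=A^R+A^C$, where

$$
A^R(f,g)=\iint\operatorname{sgn}(x'-x)f(x)g(x')\,dx\,dx',
$$

$$
A^C(f,g)=\frac{2i}{s}\int_{\mathbb C}\operatorname{sgn}(y)\operatorname{erfc}(\sqrt2|y|)f(z)g(\bar z)\,d^2z,\qquad y=\operatorname{Im}z .
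$$

Put $\varepsilon f(x)=\frac12\int\operatorname{sgn}(x-x')f(x')\,dx'$. For odd $N$ we enlarge $V_N$ by one vector $\mathfrak e$, which corresponds to the additional Grassmann variable of [1]. Its rules are

$$
A^R(f,\mathfrak e)=\int f,\qquad A^C(f,\mathfrak e)=0,\qquad\mathfrak e(z)=0,\qquad\varepsilon\mathfrak e=-\tfrac12 .
$$

We use the Pfaffian formulae of [1, sections 3.5 and 5], which hold for general weights [5, 8, 9]. In the present notation they read as follows. First,

$$
Z(\zeta):=\mathbb E_s\zeta^m=\operatorname{Pf}(A^R+\zeta A^C)/\operatorname{Pf}A .\tag{5}
$$

Next, call a basis $(f_j,g_j)$ *normal* if $A(f_i,g_j)=2\delta_{ij}$ and $A(f_i,f_j)=A(g_i,g_j)=0$. For any normal basis, the $l$-point density of real eigenvalues under $\mathbb P_s$ is $\operatorname{Pf}_l[S]$, with

$$
S(x,y)=\sum_j\big(g_j(x)\,\varepsilon f_j(y)-f_j(x)\,\varepsilon g_j(y)\big).\tag{6}
$$

Finally, the density of eigenvalues in the upper half-plane is

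$$
\frac is\operatorname{erfc}(\sqrt2y)\sum_j\big(f_j(z)g_j(\bar z)-g_j(z)f_j(\bar z)\big).\tag{7}
$$

### 3.2 Fourier transform

Write $f(z)=(2\pi)^{-1/2}\int e^{itz}\hat f(t)\,dt$, and put $n=N-1$. For $f\in V_N$ and $g\in V_n$ we have $A^R(f,g')=-2\int fg$. Parseval's formula on horizontal lines gives

$$
A^C(f,g')=-\frac2s\int\overline{\hat f(t)}\,\hat g(t)\Big[\int_0^\infty2t\sinh(2ty)\operatorname{erfc}(\sqrt2y)\,dy\Big]dt .
$$

After an integration by parts the bracket equals $e^{t^2/2}-1$. Hence $A(f,g')=-2B(f,g)$ and $A^C(f,g')=-2B^C(f,g)$, with the scalar products

$$
B(f,g)=\int\overline{\hat f}\hat g\,\frac{dt}\theta,\qquad
B^C(f,g)=\int\overline{\hat f}\hat g\,\frac{1-\theta}{\theta}\,dt,\qquad
\theta(t)=\frac{s}{e^{t^2/2}-1+s}.\tag{8}
$$

Let $P_j$ be the orthonormal polynomials for the even weight

$$
w(t)=e^{-t^2}/\theta(t)=s^{-1}e^{-t^2/2}+(1-s^{-1})e^{-t^2}.\tag{9}
$$

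They satisfy $tP_j=a_{j+1}P_{j+1}+a_jP_{j-1}$. Put $\varphi_j=P_j\sqrt w$ and define $\psi_j$ by

$$
\hat\psi_j=(-i)^je^{-t^2/2}P_j=(-i)^j\sqrt\theta\,\varphi_j .
$$

Then $\psi_j\in V_{j+1}$ is real and has parity $(-1)^j$. The $\psi_j$ are orthonormal for $B$, and $\psi_j'=a_j\psi_{j-1}-a_{j+1}\psi_{j+1}$.

Abbreviate $\Psi_1=\sqrt{a_n}\,\psi_n$ and $\Psi_2=\sqrt{a_n}\,\psi_{n-1}$. For a linear functional $\ell$ on $V_N$ let $r_\ell=\sum_{j<n}\ell(\psi_j)\psi_j$. Summation by parts gives

$$
r_\ell'=-\sum_{j<n}\ell(\psi_j')\psi_j-\ell(\Psi_1)\Psi_2-\ell(\Psi_2)\Psi_1 .\tag{10}
$$

### 3.3 Kernel for even and odd $N$

Both $A^R$ and $A^C$ vanish on two functions of equal parity. By (8), for even $N$ the pairs $(\psi_j',\psi_j)$ with $j<n$, $j\equiv N \pmod 2$, form a normal basis.

For odd $N$ we add the pair $(2\psi_*,\mathfrak e)$, where $\psi_*=\psi_n/\int\psi_n$. The denominator is not zero, because the even polynomial $P_n$ has simple zeros and so $P_n(0)\ne0$. The members of the other pairs are derivatives of elements of $V_n$. They are therefore $A$-orthogonal to $\psi_*$ and to $\mathfrak e$. For even $N$ we put $\psi_*=0$.

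Apply (10) to the functional which takes the part of $f$ of parity $(-1)^N$ and evaluates its $\varepsilon$-transform at $y$. Then (6) becomes

$$
S(x,y)=K(x,y)+\Psi_1(x)\,\varepsilon\Psi_2(y)+\psi_*(x),\qquad K(x,y)=\sum_{j<n}\psi_j(x)\psi_j(y).\tag{11}
$$

For $\ell(f)=f(y)$, identity (10) computes $(\partial_x+\partial_y)K$. Integrating it, we get

$$
K(x,y)=\int_0^\infty\big(\Psi_1(x+r)\Psi_2(y+r)+\Psi_2(x+r)\Psi_1(y+r)\big)\,dr .\tag{12}
$$

At $s=1$ we have $a_j=\sqrt j$ and $\psi_j(z)=(\sqrt{2\pi}\,j!)^{-1/2}z^je^{-z^2/2}$, which gives back the kernel of [1].

### 3.4 Projection onto a sector

Let $\chi_1,\dots,\chi_{\lfloor N/2\rfloor}$ be a $B$-orthonormal basis of the part of $V_n$ of parity $(-1)^N$, chosen so that $B^C(\chi_i,\chi_j)=\mu_j\delta_{ij}$. Then $0<\mu_j<1$.

For even $N$ take $(f_j,g_j)=(\chi_j',\chi_j)$ and set $\kappa_j=0$. For odd $N$ take

$$
(f_j,g_j)=(\chi_j',\ \chi_j+2\kappa_j\mathfrak e),\qquad\kappa_j=\frac{A^C(\psi_*,\chi_j)}{2\mu_j},\tag{13}
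$$

together with $(f_0,g_0)=\big(2\psi_*-2\sum_j\kappa_j\chi_j',\ \mathfrak e\big)$ and $\mu_0=0$. In both cases the basis is normal, and the only non-zero pairings for $A^C$ are $A^C(f_j,g_j)=2\mu_j$. Thus (5) gives

$$
Z(\zeta)=\prod_j(1-\mu_j+\zeta\mu_j).
$$

Fix points $x_1,\dots,x_l$ and a length $\lambda>0$. To each $f$ associate the vector $\mathbf f=(\lambda f(x_i),-\varepsilon f(x_i))_{i\le l}\in\mathbb R^{2l}$. Let $\mathbf K$ be the matrix in (1) with $D,S$ replaced by $\lambda^2D,\lambda S$. Apart from the sign terms, it is the sum of the matrices $\mathbf K_j=\mathbf f_j\mathbf g_j^T-\mathbf g_j\mathbf f_j^T$.

Replacing $s$ by $s/\zeta$ in (6) and extracting a coefficient gives, for every $N$, $k$ and $s$,

$$
\lambda^lR_l^{(k)}=\frac{1}{[\zeta^m]Z}\;[\zeta^m]\Big\{Z(\zeta)\operatorname{Pf}\Big(\mathbf K+\sum_j\frac{(1-\zeta)\mu_j}{1-\mu_j+\zeta\mu_j}\mathbf K_j\Big)\Big\},\qquad m=\frac{N-k}2 .\tag{14}
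$$

**Lemma 1.** *Suppose that $s$ is chosen so that $\sum_j\mu_j=(N-k)/2$. Then the sector has $\mathbb P_s$-probability at least $c/\sqrt N$, and*

$$
\big|\lambda^lR_l^{(k)}-\operatorname{Pf}\mathbf K\big|\le C_l\sum_{i=1}^l\|\mathbf K\|^{l-i}\Omega^i,\qquad
\Omega^2=\Big(\sum_j\mu_j|\mathbf f_j|^2\Big)\Big(\sum_j\mu_j|\mathbf g_j|^2\Big).
$$

*Proof.* The number of pairs is a sum of independent Bernoulli variables, with variance $\varsigma^2=\sum\mu_j(1-\mu_j)\le N$. If the mean of such a sum is an integer, it is a mode [27]. Chebyshev's inequality then gives $[\zeta^m]Z\ge c/(1+\varsigma)$.

Each $\mathbf K_j$ has rank at most two, so the Pfaffian is affine in its coefficient. The braces in (14) therefore equal

$$
\sum_{|\mathcal I|\le l}C_{\mathcal I}\,(1-\zeta)^{|\mathcal I|}\prod_{j\notin\mathcal I}(1-\mu_j+\zeta\mu_j),
$$

where $C_\emptyset=\operatorname{Pf}\mathbf K$ and $|C_{\mathcal I}|\le C_l\|\mathbf K\|^{l-|\mathcal I|}\prod_{j\in\mathcal I}\mu_j|\mathbf f_j||\mathbf g_j|$.

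At $\zeta=e^{i\phi}$ the polynomial multiplying $C_{\mathcal I}$ has modulus at most $C_le^{-\varsigma^2(1-\cos\phi)}$. Its coefficients are thus bounded by $C_l/(1+\varsigma)$. Sum over $\mathcal I\neq\emptyset$ and use $\sum_j\mu_j|\mathbf f_j||\mathbf g_j|\le\Omega$. ∎

## 4. 1-point density in Fourier space

### 4.1 Choice of the fugacity

Put $L=\sqrt N$. Let $\Pi(t,t')=\sum_{j<n}\varphi_j(t)\varphi_j(t')$, the kernel of an orthogonal projection $\Pi$.

Let $s\ge1$, and let $w_0$ be either Gaussian summand in (9). The standard bounds for Hermite functions give, for $\deg P<n$,

$$
|P(t)|^2w_0(t)\le CL\int|P|^2w_0,\qquad\int t^2|P|^2w_0\le CN\int|P|^2w_0 .
$$

Adding these inequalities for the two summands we find, uniformly in $s\ge1$,

$$
\Pi(t,t)\le CL,\qquad a_n\le CL .\tag{15}
$$

The mean number of real eigenvalues increases continuously with $s$, from $N\bmod2$ to $N$. We choose $s$ so that it equals $k$. Then Lemma 1 applies, and

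$$
k=(N\bmod2)+\int\theta(t)\big(\Pi(t,t)+(-1)^N\Pi(t,-t)\big)\,dt .\tag{16}
$$

By (15) and monotonicity, the mean is $O(L)$ for bounded $s$. Hence $s\to\infty$.

The second Hermite bound shows that half of $\int|P|^2e^{-t^2/2}$ comes from $t^2\le CN$. Therefore $\int|P|^2e^{-t^2/2}\le C^N\int|P|^2e^{-t^2}$, and so $\mu_j\le C^N/s$. Since $\sum\mu_j\ge1$, we get $\log s\le CN$. We put

$$
T=\sqrt{2\log s}\to\infty,\qquad\Lambda=LT,
$$

and may assume that $T/L\to\gamma\in[0,\infty)$ and that $N\bmod4$ is fixed.

For real $\tau$, the definition of $\theta$ and convexity of the exponential give

$$
\theta(T\tau)\le\min\big(1,e^{-T^2(\tau^2-1)/2}\big),\qquad1-\theta(T\tau)\le\min(1,\tau^2).\tag{17}
$$

Also $\theta(T\tau)\to1$ locally uniformly in the complex disc $|\tau|<1$. By (15) we may assume that

$$
\rho_N(\tau)=\pi\,\Pi(T\tau,T\tau)/L
$$

converges weak-$*$ in $L^\infty(\mathbb R)$ to a function $\rho$.

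### 4.2 Loop equation

Let $U=-\log w$. Then $U'(t)=t(1+\vartheta(t))$ with $\vartheta=(1-s^{-1})\theta$, and $|t|\vartheta(t)\le T$ on $\mathbb R$. Define

$$
\Delta(t,y)=\frac{U'(t)-U'(y)}{t-y},\qquad Q(t)=\int\Delta(t,y)\Pi(y,y)\,dy-\frac{U'(t)^2}4 .
$$

For $\tau$ in a compact subset of the unit disc, $\Delta(T\tau,y)$ is analytic in $\tau$ and bounded uniformly in real $y$. Since $\Pi(y,y)$ is even, we may symmetrize in $y$. This gives

$$
Q(T\tau)=X^2-LT\tau^2H_N(\tau),\qquad X^2=n+\int\vartheta(y)\Pi(y,y)\,dy,\tag{18}
$$

$$
H_N(\tau)=\frac TL\,\frac{(1+\vartheta(T\tau))^2}4+\frac1\pi\int\frac{\vartheta(T\tau)-\vartheta(Ty)}{y^2-\tau^2}\,\rho_N(y)\,dy .
$$

The quotient under the integral is bounded by $C/(1+y^2)$ and converges for $|y|\neq1$. Hence, locally uniformly in the disc,

$$
H_N(\tau)\to H(\tau)=\gamma+\frac1\pi\int_{|y|>1}\frac{\rho(y)\,dy}{y^2-\tau^2},
$$

$$
q_N(\tau):=\frac{Q(T\tau)}N\to q(\tau)=1+\frac\gamma\pi\int_{-1}^1\rho-\gamma\tau^2H(\tau).\tag{19}
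$$

Thus $q(0)\ge1$. If $\gamma=0$ then $q\equiv1$. If $\gamma>0$ then $q$ is even and strictly decreasing on $[0,1)$.

Now consider $n$ real points with density proportional to $\prod_{i<j}(t_i-t_j)^2\prod_iw(t_i)$. They form a determinantal process with kernel $\Pi$. For $z=t+ih$ with $h>0$, let

$$
G(z)=\int\frac{\Pi(y,y)}{z-y}\,dy,\qquad Y=-\operatorname{Im}G(z)\le CL .
$$

Integration by parts gives $\mathbb E\big(\sum_i(z-t_i)^{-1}\big)^2=\mathbb E\sum_iU'(t_i)/(z-t_i)$. The variance of $\sum_i(z-t_i)^{-1}$ is at most $\int\Pi(y,y)|z-y|^{-2}dy=Y/h$. Therefore

$$
\Big|G(z)^2-\int\frac{U'(y)\Pi(y,y)}{z-y}\,dy\Big|\le\frac Yh .\tag{20}
$$

We draw two conclusions from (20).

*The density.* Take $z=T\tau$ with $\tau$ fixed. Then $Y/L$ tends to the Poisson integral of $\rho$ at $\tau$. For $|\tau|<1$, inequality (20) says $(G-U'/2)^2=-Q+o(N)$, and $U'(z)/2L\to\gamma\tau$. Let first $N\to\infty$ and then $\operatorname{Im}\tau\to0$. We obtain

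$$
\rho=\sqrt{\max(q,0)}\quad\text{a.e. on }(-1,1).\tag{21}
$$

If $\gamma=0$, the term $y\vartheta(y)$ of $U'$ contributes only $O(LT)=o(N)$ to (20). Then $(G-z/2)^2=-N+o(N)$ for every $\tau$ in the upper half-plane, so

$$
\rho=1\ \text{ a.e. on }\mathbb R,\qquad H(0)=2/\pi\qquad(\gamma=0).\tag{22}
$$

*Growth along horizontal lines.* The imaginary part of (20) gives

$$
2Y\operatorname{Re}G\le\int U'(y)\,\frac{h\,\Pi(y,y)}{|z-y|^2}\,dy+\frac Yh .
$$

With $y$ in place of $U'(y)$, the integral would equal $tY-h\operatorname{Re}G$. Let $t\ge0$. Pairing $y$ with $-y$ and using $0\le\vartheta\le1$, we see that the integral is at most $2(tY-h\operatorname{Re}G)$. It is also at most $tY-h\operatorname{Re}G+TY$. Hence

$$
\operatorname{Re}G\le\min\Big(t,\frac{t+T}2\Big)+\frac1{2h}.
$$

The function $P_n'/P_n$ is the trace of the resolvent of the $n\times n$ Jacobi matrix. Cutting the infinite Jacobi matrix at $a_n$ is a perturbation of rank two, so $|P_n'/P_n-G|\le4/h$. In the same way $|P_{n-1}'/P_{n-1}-G|\le5/h$. For $j=n-1,n$ and $t\ge0$ we conclude that

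$$
\partial_t\log\big|P_j(z)e^{-z^2/2}\big|\le\min\Big(0,\frac{T-t}2\Big)+\frac6h .\tag{23}
$$

### 4.3 Oscillations

Put $\Phi(\tau)=\sqrt{a_n}\,\big(\varphi_n(T\tau),\varphi_{n-1}(T\tau)\big)^T$. From now on $\Pi$ acts on $L^2(d\tau)$. By the Christoffel–Darboux formula its kernel there is

$$
\frac{\Phi_1(\tau)\Phi_2(\tau')-\Phi_2(\tau)\Phi_1(\tau')}{\tau-\tau'} .\tag{24}
$$

We use the ladder relations and their sum rule [22, 23], valid for a smooth, rapidly decaying weight $e^{-U}$ with Lipschitz $U'$. For orthonormal functions they state

$$
\frac d{dt}\binom{\varphi_n}{\varphi_{n-1}}=\begin{pmatrix}-\beta_0&\beta_1\\-\beta_2&\beta_0\end{pmatrix}\binom{\varphi_n}{\varphi_{n-1}},\qquad\beta_1\beta_2-\beta_0^2=Q,
$$

where

$$
\beta_0=\frac{U'}2+a_n\!\int\Delta\,\varphi_n\varphi_{n-1}\,dy,\qquad\beta_1=a_n\!\int\Delta\,\varphi_n^2\,dy,\qquad\beta_2=a_n\!\int\Delta\,\varphi_{n-1}^2\,dy .
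$$

Thus

$$
\Phi'=\Lambda M\Phi,\qquad\operatorname{tr}M=0,\qquad\det M=q_N .\tag{25}
$$

By (15), $M(\tau)$ is analytic and bounded on compact subsets of the unit disc, uniformly in large $N$. It is real for real $\tau$.

**Lemma 2.** *Let $J\subset(-1,1)$ be a compact interval around $0$ on which $q>0$, and put $\Theta(\tau)=\int_0^\tau\sqrt{q_N}$. There is a function $W:J\to\mathbb C^2$, depending on $N$, with $W$ and $W'$ uniformly bounded, such that uniformly on $J$*

$$
\Phi=\operatorname{Re}\big(We^{i\Lambda\Theta}\big)+O(1/\Lambda),\qquad\pi\operatorname{Im}(\overline{W_1}W_2)\to1 .\tag{26}
$$

*For small complex $\tau$ with $\pi/6\le\arg\tau\le5\pi/6$,*

$$
e^{i\Lambda\Theta(\tau)}\Phi(\tau)=\tfrac12\overline{W(0)}+O\big(|\tau|+e^{-c\Lambda|\tau|}\big).\tag{27}
$$

*Moreover*

$$
|\Phi(0)|\ge c,\qquad\int_{\mathbb R}\frac{|\Phi|^2}{1+\tau^2}\,d\tau\le C .\tag{28}
$$

*Proof.* On $J$ we have $-M_{12}M_{21}=q_N+M_{11}^2\ge c$, so $|M_{12}|\ge c$. The vectors $\mathbf v_\pm=(M_{12},-M_{11}\pm i\sqrt{q_N})^T$ are eigenvectors of $M$ with eigenvalues $\pm i\sqrt{q_N}$. They are uniformly independent in a complex neighbourhood of $J$. Write $\Phi=\frac12(y_+\mathbf v_++y_-\mathbf v_-)$. Then

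$$
y_\pm'=\pm i\Lambda\sqrt{q_N}\,y_\pm+\Gamma_{\pm+}y_++\Gamma_{\pm-}y_-\tag{29}
$$

with bounded analytic coefficients $\Gamma$, and $y_-=\overline{y_+}$ on $J$.

A substitution of the form $1+O(1/\Lambda)$ reduces the off-diagonal coefficients to $O(1/\Lambda)$. Gronwall's inequality then gives the first formula in (26), with error $O(|y_+(0)|/\Lambda)$ and

$$
W=\omega\mathbf v_+,\qquad\omega(\tau)=y_+(0)\exp\int_0^\tau\Gamma_{++}.
$$

The diagonal of (24) gives

$$
\rho_N=\pi\big((M\Phi)_1\Phi_2-(M\Phi)_2\Phi_1\big)=\pi\sqrt{q_N}\operatorname{Im}(\overline{W_1}W_2)+O(|y_+(0)|^2/\Lambda),
$$

where $\operatorname{Im}(\overline{W_1}W_2)=|\omega|^2M_{12}\sqrt{q_N}$. The function $\rho_N$ is bounded and tends weakly to $\sqrt q>0$. Hence $|y_+(0)|$ is bounded above and below. This bounds $W$ and $W'$ and gives $|\Phi(0)|\ge c$. Equicontinuity turns the weak convergence into the second formula in (26).

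For (27), integrate (29) along the segment from $0$ to $\tau$. Along it $\operatorname{Im}\Theta$ increases at rate at least $c$. Gronwall's inequality shows that $e^{i\Lambda\Theta}y_\pm$ are bounded. It follows that $e^{i\Lambda\Theta}y_-=y_-(0)+O(|\tau|)$ and $e^{i\Lambda\Theta}y_+=O(|\tau|+e^{-c\Lambda|\tau|})$.

Finally let $\mathcal N_b=\int\Phi_b^2(1+\tau^2)^{-1}d\tau$ for $b=1,2$, and let $\mathcal R$ be multiplication by $(\tau-i)^{-1}$. The operator $\mathcal R[\tau,\Pi]\mathcal R=\Pi\mathcal R-\mathcal R\Pi$ has norm at most $2$. Since $\Phi_1\Phi_2$ is odd, (24) shows that it maps $\mathcal R^*\Phi_2$ to $\mathcal N_2\,\mathcal R\Phi_1$. Hence $\mathcal N_1\mathcal N_2\le4$. By (26) both $\mathcal N_b$ are bounded below, so both are bounded above. ∎

With $\iota_1=(-i)^n$ and $\iota_2=(-i)^{n-1}$, the functions in (11) are

$$
\Psi_b(x)=\frac{\iota_bT}{\sqrt{2\pi}}\int e^{iT\tau x}\sqrt{\theta(T\tau)}\,\Phi_b(\tau)\,d\tau,\qquad\int\Psi_b=\iota_b\sqrt{2\pi}\,\Phi_b(0).\tag{30}
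$$

For odd $N$ we have $\Phi_2(0)=0$, so that $|\Phi_1(0)|\ge c$ and $|\psi_*|\le C|\Psi_1|$.

### 4.4 The constants

The term with $\Pi(t,-t)$ in (16) is $O(\log N)$. To see this, use (15) for $|\tau|\le1/\Lambda$, use (24) and (26) on the rest of $J$, and use (24), (17) and (28) outside $J$. Comparing (16) with (18) gives

$$
\frac k{LT}\to\frac1\pi\int_{-1}^1\rho>0,\qquad X^2=N+k+O\big(\log N+LTe^{-T^2/2}\big).\tag{31}
$$

In particular $q(0)=1+\alpha$, and $\alpha=0$ exactly when $\gamma=0$. In that case $T\sim\pi k/2L$ by (22).

Let $\gamma>0$. Then $n^{-1}U(\sqrt n\,v)$ tends uniformly on $\mathbb R$ to $\mathcal U(v)=\min\big(v^2,(v^2+\gamma^2)/2\big)$. Replacing it by $\mathcal U$ changes the joint density of the points $t_i/\sqrt n$ by a factor $e^{o(n^2)}$. By the large deviation principle at speed $n^2$ [28, Theorem 2.6.1], their empirical measure converges to the unique probability measure $\nu$ that minimizes

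$$
\int\mathcal U\,d\nu-\iint\log|v-v'|\,d\nu\,d\nu .
$$

Thus $\nu$ has density $\rho(v/\gamma)/\pi$, and $\nu([-\gamma,\gamma])=\alpha$ by (31).

For any admissible pair, the expression (3) plus $(1-\alpha)\gamma^2/2$ is at least the value of this functional at $\nu_1+\nu_2$. Equality holds exactly when $\nu_1$ lives on $|v|\le\gamma$ and $\nu_2$ on $|v|\ge\gamma$. So (3) has a unique minimizer, given by the restrictions of $\nu$ to these two sets:

$$
\pi\frac{d\nu_1}{dv}(\gamma\tau)=\rho(\tau)1_{|\tau|<1},\qquad H(0)=\gamma\Big(1+\int v^{-2}d\nu_2\Big).\tag{32}
$$

Every $\alpha\in(0,1]$ arises from some sequence $k\le N-2$, so the assertions made after (3) follow.

## 5. Correlation functions

We first find the limits under $\mathbb P_s$ and then transfer them to the sector by Lemma 1.

### 5.1 Bulk

Let $x_N/L\to u$ with $u^2<1+\alpha=q(0)$. By (19), the set $\{|\tau|<1:q(\tau)>u^2\}$ is an interval $(-p,p)$ with $0<p\le1$. Equations (21), (22), (31) and (32) give $d_N\sim Tp/\pi$.

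Put $E(\tau)=e^{-iTx_N\tau}$. We claim that for every $f\in L^2(-1,1)$,

$$
\bar E\,\Pi(Ef)\to1_{(-p,p)}f\ \text{ in }L^2(\mathbb R),\qquad\int fE\,\Phi\,d\tau\to0 .\tag{33}
$$

The function $q$ takes the values $0$ and $u^2$ at only finitely many points of $(-1,1)$. By density and (28), it suffices to treat smooth real $f$ supported in a compact interval that avoids these points. Let $\mathcal H$ be convolution with $\operatorname{pv}(1/\tau)$, which multiplies the frequency $\omega$ by $-i\pi\operatorname{sgn}\omega$. By (24),

$$
\langle Ef,\Pi Ef\rangle=\int\overline{Ef}\,\big(\Phi_1\mathcal H(\Phi_2Ef)-\Phi_2\mathcal H(\Phi_1Ef)\big)\,d\tau .\tag{34}
$$

Suppose first that $q<0$ on the support. From (25), $\Phi''=-\Lambda^2q_N\Phi+\Lambda M'\Phi$. Multiply by $f^2\Phi$, integrate by parts and use (28). This gives $\|f\Phi\|^2=O(1/\Lambda)$. Hence (34) and the integral in (33) tend to zero.

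Suppose next that $q>0$ on the support, and insert (26). The phases $\pm\Lambda\Theta-Tx_N\tau$ have derivatives $\Lambda(\pm\sqrt q-u+o(1))$, which do not vanish. One integration by parts shows that the integral in (33) is $O(1/\Lambda)$. It also shows that the Fourier transform of each oscillating term is $O(1/(\Lambda+|\omega|))$ at frequencies $\omega$ of sign opposite to that of the phase derivative. So, up to $o(1)$ in $L^2$, the operator $\mathcal H$ multiplies the two terms by $-i\pi\operatorname{sgn}(\pm\sqrt q-u)$.

If $q<u^2$, the two signs agree and (34) tends to zero. If $q>u^2$, then

$$
\mathcal H(\Phi_bEf)=\pi\operatorname{Im}(W_be^{i\Lambda\Theta})Ef+o(1),
$$

and (34) equals $\int f^2\,\pi\operatorname{Im}(\overline{W_1}W_2)+o(1)$, which tends to $\|f\|^2$. Since $\Pi$ is an orthogonal projection, (33) follows.

Now let $x=x_N+\xi/T$ and $y=x_N+\eta/T$ with $\xi,\eta$ bounded. By (17), the functions $e_\xi(\tau)=\sqrt{\theta(T\tau)}\,e^{-i\tau\xi}$ converge to $1_{(-1,1)}e^{-i\tau\xi}$ in $L^2$ with any polynomial weight. Hence (33) gives, uniformly,

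$$
\frac{K(x,y)}T=\frac1{2\pi}\langle Ee_\xi,\Pi Ee_\eta\rangle\to\frac{\sin p(\xi-\eta)}{\pi(\xi-\eta)},\tag{35}
$$

together with the derivative in $\eta$. From (28), (30) and (33) we also get $\Psi_b(x)=o(T)$, and thus $\psi_*(x)=o(T)$.

It remains to show that

$$
\varepsilon\Psi_b(y)=O(1).\tag{36}
$$

Up to a constant factor this quantity is $\operatorname{pv}\int\mathcal F(\tau)\,d\tau/\tau$, where $\mathcal F=\overline{Ee_\eta}\,\Phi_b$. The region $|\tau|>p/2$ contributes $O(1)$ by (17) and (28). The region $|\tau|\le1/\Lambda$ contributes $O(1)$ because $\mathcal F'=O(\Lambda)$. On $|\tau|\le p/2$ the phases are not stationary, so by (26) $\mathcal F$ has a primitive of size $O(1/\Lambda)$. An integration by parts then bounds the remaining region by $O(1)$.

Consequently the last two terms of (11) are $o(T)$, and their derivative in $y$ is $\Psi_1(x)\Psi_2(y)=o(T^2)$. So $S/T$ tends to the limit in (35), together with its derivative in $\eta$. For $\lambda=1/T$ the matrix $\mathbf K$ therefore converges. This proves (a) under $\mathbb P_s$.

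### 5.2 Edge

Define $\sigma$ by $\sigma^3=LH_N(0)/(2TX)$, so that $\sigma^3$ is of order $1/T$. Equations (22), (31) and (32) give

$$
\sigma\sim\sigma_N,\qquad X-\sqrt{N+k}=o(\sigma).
$$

We may therefore centre at $X$ and scale by $\sigma$. Since $H_N$ is even and bounded, (18) gives, for $z=T\tau$ with small $|\tau|$,

$$
\Lambda\Theta(\tau)=\int_0^z\sqrt Q=Xz-\tfrac13(\sigma z)^3\big(1+O(|\tau|^2)\big).\tag{37}
$$

Pass to a subsequence along which $W(0)$ converges, and put $c_b=\iota_b\sqrt{\pi/2}\,\lim\overline{W_b(0)}$.

**Lemma 3.** *The functions $\xi\mapsto\sigma\Psi_b(X+\sigma\xi)$ converge to $c_b\operatorname{Ai}(\xi)$, locally uniformly and with all derivatives. On any half-line $\xi\ge\xi_0$, they and each of their derivatives are $O(e^{-\xi})$, uniformly in $N$.*

*Proof.* In the variable $z=T\tau$, the integrand of (30) is a multiple of $e^{izx-z^2/2}P_j(z)$, so we may deform the contour. Fix a small $\delta>0$. Take the segment

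$$
z=i/\sigma+re^{i\pi/6},\qquad0\le r\le\delta T,
$$

continue horizontally to the right, and add the mirror image under $z\mapsto-\bar z$. Put $v=\sigma z$ and $x=X+\sigma\xi$.

On the two segments, (27) and (37) show that the integrand equals

$$
\exp\Big(iv\xi+\frac{iv^3}3\big(1+O(|\tau|^2)\big)\Big)\Big(\tfrac12\overline{W_b(0)}+O(|\tau|)+o(1)\Big).
$$

Here $\operatorname{Im}v\ge1$. For small $\delta$ and $\xi\ge\xi_0$ the modulus is therefore at most $Ce^{-\xi-c|v|^3}$. By dominated convergence, the contribution of the segments to $\sigma\Psi_b$ tends to

$$
\frac{\iota_b}{2\sqrt{2\pi}}\lim\overline{W_b(0)}\int e^{iv\xi+iv^3/3}\,dv=c_b\operatorname{Ai}(\xi).
$$

At the outer ends of the segments $|v|^3\ge cT^2$, so there the integrand is $O(e^{-\xi-cT^2})$. On the horizontal parts $|e^{izx}|$ is constant and $h=\operatorname{Im}z\ge\delta T/2$. By (23) and symmetry, the modulus grows by at most a bounded factor up to $|\operatorname{Re}z|=2T$, and has Gaussian decay afterwards. These parts contribute $O(Te^{-\xi-cT^2})$.

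Derivatives in $\xi$ only insert powers of $iv$, and the same estimates apply. ∎

The constants $c_b$ are real because the $\Psi_b$ are real. Since $\iota_1\overline{\iota_2}=-i$, formula (26) gives

$$
c_1c_2=\frac\pi2\lim\operatorname{Im}(\overline{W_1}W_2)=\frac12 .
$$

If $\Psi_b$ is even, then $\iota_b$ is real, and (26) and (30) give $\int\Psi_b\to2c_b$. If $\Psi_b$ is odd, its integral is zero. We use this in $\varepsilon\Psi_b(y)=\frac12\int\Psi_b-\int_y^\infty\Psi_b$.

Let $x=X+\sigma\xi$ and $y=X+\sigma\eta$. By (12) and Lemma 3, $\sigma K(x,y)$ tends to $\int_0^\infty\operatorname{Ai}(\xi+r)\operatorname{Ai}(\eta+r)\,dr$. For even $N$ the function $\Psi_2$ is even, and

$$
\sigma\Psi_1(x)\,\varepsilon\Psi_2(y)\to\tfrac12\operatorname{Ai}(\xi)\Big(1-\int_\eta^\infty\operatorname{Ai}\Big).
$$

For odd $N$ the function $\Psi_1$ is even, and

$$
\sigma\Psi_1(x)\,\varepsilon\Psi_2(y)\to-\tfrac12\operatorname{Ai}(\xi)\int_\eta^\infty\operatorname{Ai},\qquad\sigma\psi_*(x)\to\tfrac12\operatorname{Ai}(\xi).
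$$

In both cases $\sigma S\to S_{\rm Ai}$ locally uniformly, with derivatives. For $\lambda=\sigma$ the matrix $\mathbf K$ therefore converges to the GOE edge matrix. We also have, for $\xi\ge\xi_0$,

$$
\sigma S(x,x)\le Ce^{-\xi},\qquad\varepsilon\Psi_b(x)=O(1).\tag{38}
$$

### 5.3 Fixed number of real eigenvalues

By Lemma 1 we must show that $\Omega\to0$ in both scalings. For a functional $\ell$ put $[\ell]^2=\sum_j\mu_j\ell(\chi_j)^2$. The part of $r_\ell$ of parity $(-1)^N$ is $\sum_j\ell(\chi_j)\chi_j$, so

$$
[\ell]^2\le B^C(r_\ell,r_\ell).
$$

By (17), $1-\theta(t)\le2t^2/(t^2+T^2)$. The factor $t^2$ turns $r_\ell$ into $r_\ell'$, to which we apply (10) and (28). The result is

$$
[\ell]^2\le\frac C{T^2}\sum_{j<n}\ell(\psi_j')^2+\frac CT\big(\ell(\Psi_1)^2+\ell(\Psi_2)^2\big).\tag{39}
$$

For odd $N$ we also need the constants in (13). Each $\chi_j$ is then the derivative of an element of $V_n$, so (8) gives

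$$
A^C(\psi_*,\chi_j)=2i\int\overline{\hat\psi_*}\,\hat\chi_j\,\frac{1-\theta}{t\,\theta}\,dt .
$$

The functions $\chi_j/\sqrt{\mu_j}$ are orthonormal for $B^C$. Bessel's inequality, (17) and (28) yield

$$
\sum_j\mu_j\kappa_j^2\le\int|\hat\psi_*|^2\,\frac{1-\theta}{t^2\theta}\,dt
=\frac1{2\pi T\,\Phi_1(0)^2}\int\Phi_1^2\,\frac{1-\theta(T\tau)}{\tau^2}\,d\tau\le\frac CT .
$$

Let $\delta_x,\partial_x,\varepsilon_x$ denote the functionals $f(x)$, $f'(x)$, $\varepsilon f(x)$. We have $\varepsilon f_j=\chi_j$ and $\varepsilon g_j=\varepsilon\chi_j-\kappa_j$ for $j\ge1$. Hence, for both parities,

$$
\Omega^2\le C\sum_{i\le l}\big(\lambda^2[\partial_{x_i}]^2+[\delta_{x_i}]^2\big)\cdot\sum_{i\le l}\big(\lambda^2[\delta_{x_i}]^2+[\varepsilon_{x_i}]^2+T^{-1}\big).\tag{40}
$$

*Bulk, $\lambda=1/T$.* From (35), (36) and (39) we get $[\varepsilon_x]^2=O(1/T)$. Next,

$$
[\delta_x]^2\le B^C(r_{\delta_x},r_{\delta_x})=\frac T{2\pi}\big\|\sqrt{1-\theta(T\tau)}\;\Pi Ee_\xi\big\|^2=o(T).
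$$

The last step holds because the limit in (33) is supported in $[-1,1]$, where $1-\theta(T\tau)\to0$ almost everywhere. Replacing $e_\xi$ by $\tau e_\xi$ gives $[\partial_x]^2=o(T^3)$. So (40) gives $\Omega^2=o(T)\cdot O(1/T)\to0$. This proves part (a).

*Edge, $\lambda=\sigma$.* For $x=X+\sigma\xi$ with $\xi\ge\xi_0$, Lemma 3 and (12) give

$$
|\Psi_b^{(r)}(x)|\le C\sigma^{-r-1}e^{-\xi},\qquad\sum_{j<n}\psi_j^{(r)}(x)^2\le C\sigma^{-2r-1}e^{-2\xi}\qquad(r=0,1,2).
$$

Insert these bounds and (38) into (39), and recall that $1/T$ is of order $\sigma^3$. We find

$$
[\varepsilon_x]^2\le C\sigma^3,\qquad[\delta_x]^2\le C\sigma e^{-2\xi},\qquad[\partial_x]^2\le C\sigma^{-1}e^{-2\xi}.
$$

Thus $\Omega\le C\sigma^2\max_ie^{-\xi_i}\to0$. This proves the convergence of the correlation functions in part (b). For $l=1$, Lemma 1 and (38) also give

$$
\sigma R_1^{(k)}(X+\sigma\xi)\le Ce^{-\xi},\qquad\xi\ge\xi_0 .\tag{41}
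$$

### 5.4 Extreme eigenvalues

Consider the number of rescaled real eigenvalues in a bounded interval $[\xi,\xi']$. Its factorial moments converge to those for the GOE edge process. By Hadamard's inequality, the limiting $l$-th factorial moment is at most $C^ll^{l/2}$. The moments therefore determine the limiting law, and the number converges in distribution. By (41), the probability of a rescaled eigenvalue beyond $\xi'$ is at most $Ce^{-\xi'}$. Letting $\xi'\to\infty$ completes the proof of (b).

For (c), observe that $s/\theta=e^{t^2/2}-1+s$ increases with $s$. For any complex linear functional $\ell$, the sum $s^{-1}\sum_{j<n}|\ell(\psi_j)|^2$ is the squared norm of $\ell$ with respect to $sB$. It is therefore at most its value at $s=1$.

Apply this to $\ell(f)=f(z)$ and $\ell(f)=f'(z)$ in (7). Use the Cauchy–Schwarz inequality, the explicit $\psi_j$ at $s=1$, and $\operatorname{erfc}(\sqrt2y)\le e^{-2y^2}$. For $|z|\ge L$, the density of non-real eigenvalues under $\mathbb P_s$ is then at most

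$$
C\sqrt N\,e^{-|z|^2}\sum_{j<N}\frac{|z|^{2j}}{j!}\le C\sqrt N\,e^{-(|z|-L)^2},
$$

by the Chernoff bound for the Poisson law.

By Lemma 1, conditioning on the sector costs at most a further factor $C\sqrt N$. The expected number of non-real eigenvalues with $|z|>L+k/(4L)$ is thus at most $CN^{3/2}e^{-k^2/(16N)}$. This tends to zero when $k/\sqrt{N\log N}\to\infty$.

On the other hand $\sqrt{N+k}\ge L+k/(3L)$, and by (b) the difference $x_{\max}-\sqrt{N+k}$ tends to zero in probability. This proves (c), and with it the Theorem. ∎

## 6. Conclusions

Formulae (11) and (14) resolve the real-eigenvalue correlations of [1] by the number $k$ of real eigenvalues. From them we have shown that $k/\sqrt N\to\infty$ suffices for GOE statistics at every bulk point and at the edge $\sqrt{N+k}$, for both parities of $N$. For odd $N$, the term produced by the additional Grassmann variable of [1] disappears in the bulk. At the edge it survives and supplies the summand $\frac12\operatorname{Ai}(\xi)$ of the GOE kernel.

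We have not obtained rates of convergence, and for the non-real eigenvalues we have proved only the bound needed in part (c). In particular, the Theorem does not give the law of the largest real part when $k=O(\sqrt{N\log N})$.
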